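# The Constrained Minimum Spanning Tree Problem with Many Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every edge of a graph, or more generally every element of an $n$-element matroid, has a weight and $k$ nonnegative lengths, and that each total length is bounded from above or from below. Whenever the bounds can be met, we find a spanning tree (or basis) that meets each of them up to a factor $1\pm\epsilon$ and weighs no more than the best one meeting them exactly. For $0<\epsilon\le 1/2$, the algorithm is deterministic and takes time $(k/\epsilon)^{O(k/\epsilon^2)}$ times a fixed polynomial in the input size. The best bound we know of in earlier work is randomized time $n^{O(k^{1.5}/\epsilon)}$, for upper bounds on the lengths. For fixed $\epsilon$, the guarantee that Ravi and Goemans proved for one budget is thus achievable in polynomial time for $O(\log n/\log\log n)$ budgets. For fixed $\epsilon$ and matroids given by an independence oracle, we show that the dependence $2^{\Theta(k\log k)}$ on $k$ is optimal.

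**Keywords**: Approximation scheme, minimum spanning trees, matroids, multiple budgets, Lagrangean relaxation, barrier functions.

## 1 Introduction

Let $M$ be a matroid on $E=\{1,\dots,n\}$, given by an independence oracle. The main example is the edge set of a connected graph, whose bases are the spanning trees. Each element $e$ has an integer weight $w_e$ and nonnegative integer lengths $l_1(e),\dots,l_k(e)$. For each $i$ we are given a nonnegative integer $L_i$ and one constraint on a basis $B$: either a *budget* $l_i(B)\le L_i$ or a *demand* $l_i(B)\ge L_i$. A basis is *feasible* if it satisfies all $k$ constraints, and $W$ denotes the minimum weight of a feasible basis.

The case of a graph and a single budget is the constrained minimum spanning tree problem. With more budgets, some violation of the constraints must be tolerated.

**Lemma 1.1** [11] For $k\ge2$ budgets, unless P = NP, no polynomial-time approximation algorithm respects all the budgets, even for spanning trees.

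Call a basis $B$ an *$\epsilon$-solution* if $w(B)\le W$, if $l_i(B)\le(1+\epsilon)L_i$ for every budget, and if $l_i(B)\ge(1-\epsilon)L_i$ for every demand. No loss is allowed in the weight. Ravi and Goemans [19] find an $\epsilon$-solution for one budget in time $n^{O(1/\epsilon)}$. Their result was later extended to $k$ budgets, with both $k$ and $1/\epsilon$ in the exponent of $n$. We remove both from that exponent.

**Theorem 1.2** There is a deterministic algorithm that, given a rational $\epsilon\in(0,1/2]$ and a feasible instance with $k\ge 1$ constraints and encoding length $N$, finds an $\epsilon$-solution in time
$$\left(\frac k\epsilon\right)^{O\left(\frac k\epsilon\,\min\{k,\,1/\epsilon\}\right)}\cdot N^{O(1)}.$$
The constants in both exponents are absolute.

For fixed $k$, the running time is $(1/\epsilon)^{O(1/\epsilon)}N^{O(1)}$. This is the form of the bound known for a single constraint [7, 13]. For fixed $\epsilon$, it is $2^{O(k\log k)}N^{O(1)}$, which is polynomial when $k=O(\log n/\log\log n)$. In the oracle model this dependence on $k$ cannot be improved.

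**Theorem 1.3** Let $0<\epsilon\le1/2$ and $k\ge4/\epsilon$. Suppose that a randomized algorithm returns an $\epsilon$-solution with probability at least $1/2$ on every feasible matroid instance with $k$ budgets. Then in the worst case it makes at least
$$\tfrac12\,(\epsilon k/4)^{k/(16\epsilon)}-1$$
independence queries. This holds even if $n\le k^2/4$, all lengths are $0$ or $1$, and all weights are $0$.

The improvement concerns $k\ge2$; we claim no faster algorithm for one budget. When $\epsilon$ is not fixed, a gap remains between the two theorems, amounting to a factor $1/\epsilon$ in the exponent for large $k$. For graphs we prove only the weaker lower bound $2^{\Omega(k)}$, under the Exponential Time Hypothesis.

The earlier schemes with optimal weight and several budgets guess the long elements of an optimum basis. We show that these elements can be replaced, one at a time, by elements from short lists. Each replacement disturbs all $k$ lengths, and describing the replaced element accurately would take at least $k$ bits. We instead give a short description that depends on the errors made so far, and use a barrier function to keep all the errors small.

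## Related work

For one budget, Hassin and Levin [13] gave a scheme for spanning trees with running time $(1/\epsilon)^{O(1/\epsilon)}$ times a polynomial. It respects the budget and approximates the weight. Doron-Arad, Shachnai and Shmerler [7] recently extended it to any matroid with one budget or one demand. Doron-Arad, Kulik and Shachnai [6] ruled out a fully polynomial scheme for oracle matroids by hiding a basis in a paving matroid. Our proof of Theorem 1.3 uses their device with a different family of hidden sets.

For $k$ budgets, Grandoni, Ravi, Singh and Zenklusen [10] find an $\epsilon$-solution in time $n^{O(k^2/\epsilon)}$. Bansal and Nagarajan [2] obtained randomized time $n^{O(k^{1.5}/\epsilon)}$ when the weight is also approximated. Linhares and Swamy [17, Theorem 5.7] achieved the same time with one criterion kept exact. Theirs is the closest earlier result to Theorem 1.2.

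For spanning trees, the method of Papadimitriou and Yannakakis [18] is polynomial in $1/\epsilon$ for fixed $k$. However, it approximates every criterion, including the weight, and it has $k$ in the exponent of $n$. Eisenbrand, Rohwedder and Węgrzycki [8] find bases satisfying several linear equations exactly, in time that is fixed-parameter in the number of equations and the largest coefficient. Our lengths are unrestricted.

Several of our tools come from earlier work. Lemma 2.1 is the argument of Beck and Fiala [3], as adapted to matroids by Király, Lau and Singh [16]; the bound on fractional coordinates used in it appears in [11]. Our lists are related to the representative sets of Huang and Ward [14] and of Doron-Arad, Kulik and Shachnai [5]. Here the replacement must preserve a basis of unbounded rank without increasing its weight, and we obtain this from the parametric sequence of bases studied by Gabow and Tarjan [9]. Barrier potentials are an established tool in discrepancy theory; see, for example, [1].

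Section 2 normalizes the problem and rounds its linear relaxation. Section 3 derives Theorem 1.2 from two lemmas, which are proved in Section 4. Section 5 contains the lower bounds.

## 2 Linear programming relaxation

Set
$$\delta=\frac1{\lceil10/\epsilon\rceil},\qquad h=\frac k\delta,\qquad \mu=\min\{k,1/\delta\}.$$
Note that $h$ is an integer. Fix a feasible basis $B^*$ of weight $W$.

We first rescale the lengths. We define vectors $a_e\in\mathbb Q_{\ge0}^k$ and $b\in\mathbb Q^k$ such that
$$b\le a(B^*)\le\mathbf 1,\qquad\text{where } a(S)=\sum_{e\in S}a_e. \tag{1}$$

- For a budget with $L_i>0$, let $a_{ei}=l_i(e)/L_i$ and $b_i=0$.
- For a budget with $L_i=0$, let $a_{ei}=2l_i(e)$ and $b_i=0$.
- For a demand with $L_i=0$, let $a_{ei}=b_i=0$.
- For a demand with $L_i>0$, let $l_i'(e)=\min\{l_i(e),L_i\}$, so that $L_i\le l'_i(B^*)\le nL_i$. Guess an integer $j\in[0,\log_2n]$ with $2^jL_i\le l'_i(B^*)\le2^{j+1}L_i$. Let $a_{ei}=l_i'(e)/(2^{j+1}L_i)$ and $b_i=1/2$.

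Since $x^k\le k!\exp(x)$ for $x\ge0$, the number of joint guesses is at most $(1+\log_2n)^k\le3k^kn^2$. At least one of them gives (1). For every guess, right or wrong, a basis $B$ with
$$b-5\delta\mathbf 1\le a(B)\le(1+5\delta)\mathbf 1 \tag{2}$$
satisfies all the length conditions of an $\epsilon$-solution, because $10\delta\le\epsilon$.

Next we break ties by replacing $w_e$ with $2^{n+2}w_e+2^e$. A basis that is no heavier than $B^*$ in the new weights is no heavier in the old ones. The new weights are distinct, and so are the differences $w_e-w_f$ over ordered pairs with $e\ne f$. From now on $w$ denotes the new weights.

The *size* of $e$ is $\sum_ia_{ei}$. An element is *big* if its size exceeds $\delta$, and *tiny* if its size is at most $\delta/h$. Under (1), the sizes in $B^*$ add up to at most $k$. Hence $B^*$ has at most $h$ big elements, and at most $kh/\delta=h^2$ elements that are not tiny.

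Let $P$ be the convex hull of the incidence vectors of bases, and write $a(x)=\sum_ex_ea_e$. The greedy algorithm optimizes over $P$. By the equivalence of optimization and separation [12], we can therefore find in polynomial time an optimum vertex of $P$ intersected with explicitly given linear constraints. The next lemma says that only the big elements are hard to round.

**Lemma 2.1** Let $x\in P$ be rational and integral on the big elements. In polynomial time one can find a basis $B$ with $w(B)\le w\cdot x$ and $\|a(B)-a(x)\|_\infty\le2\delta$.

### Proof of Lemma 2.1:

We maintain a point $y\in P$ and a set $A$ of active indices, starting from $y=x$ and $A=\{1,\dots,k\}$. In each round, fix the integral coordinates of $y$ and impose the equations $a_i(y)=a_i(x)$ for $i\in A$. Replace $y$ by a minimum weight vertex of the resulting subpolytope of $P$. The old point is feasible, so the weight does not increase. If the new $y$ is integral, return it.

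Otherwise let $F$ be the set of its fractional coordinates. Since $y$ is a vertex of a face of $P$ cut by $|A|$ equations, the smallest face of $P$ containing $y$ has dimension at most $|A|$. The directions in that face are spanned by at most $|A|$ of its edges. Adjacent vertices of $P$ differ by one swap (see [19, Lemma 3.2]), so at most $2|A|$ coordinates vary on the face. The other coordinates are integral. Thus $1\le|F|\le2|A|$.

No element of $F$ is big, and so
$$\sum_{i\in A}a_i(F)\le\delta|F|\le2\delta|A|.$$
Choose $i\in A$ with $a_i(F)\le2\delta$ and remove it from $A$. Only coordinates in $F$ can change afterwards, so the final value of $a_i(y)$ is within $2\delta$ of $a_i(x)$. There are at most $k+1$ rounds. ∎

## 3 The approximation algorithm

It remains to choose the big elements. The following theorem gives a family of choices whose cardinality does not depend on $n$.

**Theorem 3.1** In time $h^{O(h\mu)}N^{O(1)}$ one can list a family $\mathcal F$ of $h^{O(h\mu)}$ sets with the following property. For every basis $B^*$ with $a(B^*)\le\mathbf 1$, there is a basis $B$ whose set of big elements belongs to $\mathcal F$ and which satisfies
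$$w(B)\le w(B^*)\qquad\text{and}\qquad\|a(B)-a(B^*)\|_\infty\le3\delta.$$

### Proof of Theorem 3.1:

We need two lemmas. The first involves only the matroid and the weights. It replaces an unknown member of a known set $C$ by a member of a short list.

**Lemma 3.2** Given disjoint sets $Z,C\subseteq E$ and an integer $D\ge1$, one can compute in polynomial time a list $R\subseteq C$ with $|R|\le D$ and the following property. Let $B$ be any basis with $|B\setminus Z|\le D$, and let $e\in B\cap C$. Then there are $e'\in R$ and a basis $B'$ with $w(B')\le w(B)$ such that either
$$B'=B-e+e'\qquad\text{or}\qquad B'=B-e+e'-f+f'\ \text{ with } f,f'\in Z.$$
In both cases $e'\notin B-e$, and $e'=e$ is allowed.

The second lemma involves only vectors. Since we cannot control which member of $C$ is used as the replacement, we state it as a game. Let $p\le h$, and let $v_1,\dots,v_p\in\mathbb Q^k_{\ge0}$ satisfy $\sum_tv_t\le\mathbf 1$. In round $t$, a *guide* who knows these vectors and the earlier moves names a set $\Gamma_t\subseteq\mathbb Q_{\ge0}^k$ containing $v_t$. An adversary then answers with any $u_t\in\Gamma_t$. We call the sequence $(\Gamma_1,\dots,\Gamma_p)$ a *plan*.

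**Lemma 3.3** There is a family $\mathcal P$ of $h^{O(h\mu)}$ plans, depending only on $k$ and $\delta$, with the following property. For any $v_1,\dots,v_p$ as above, the guide has a strategy that, against every adversary, produces a plan in $\mathcal P$ and ensures
$$\Big\|\sum_{t=1}^p(u_t-v_t)\Big\|_\infty\le2\delta.$$
The family can be listed in time $h^{O(h\mu)}$. Membership of a vector in any set of any plan can be tested in time polynomial in $h$ and the encoding length of the vector.

Let $Z$ be the set of tiny elements and let $D=h^2$. For a set $\Gamma$, let $R(\Gamma)$ be the list that Lemma 3.2 computes for
$$C=\{e: e\text{ is big and }a_e\in\Gamma\}.$$
For every plan $(\Gamma_1,\dots,\Gamma_p)\in\mathcal P$, put into $\mathcal F$ all sets $\{e_1',\dots,e_p'\}$ with $e_t'\in R(\Gamma_t)$. Each plan contributes at most $h^{2h}$ sets, which gives the claimed cardinality and running time.

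Now let $e_1,\dots,e_p$ be the big elements of $B^*$. Put $v_t=a_{e_t}$ and $B_0=B^*$. We play the adversary against the guide, while constructing bases $B_1,\dots,B_p$ with two properties:

- the big elements of $B_t$ are the $p$ distinct elements $e_1',\dots,e_t',e_{t+1},\dots,e_p$;
- $|B_t\setminus Z|=|B^*\setminus Z|\le D$.

When the guide names $\Gamma_t$, the element $e_t$ belongs to $B_{t-1}$ and to the set $C$ defined by $\Gamma_t$. Lemma 3.2 gives an element $e_t'\in R(\Gamma_t)$ and a basis $B_t$ that has both properties and satisfies $w(B_t)\le w(B_{t-1})$. We answer $u_t=a_{e_t'}$, which lies in $\Gamma_t$.

The resulting plan is in $\mathcal P$, so the set of big elements of $B_p$ is in $\mathcal F$. Each round swaps at most one pair of tiny elements, and such a swap changes each coordinate by at most $\delta/h$. Therefore
$$\|a(B_p)-a(B^*)\|_\infty\le2\delta+p\,\delta/h\le3\delta,$$
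and we may take $B=B_p$. ∎

### 3.1 The complete algorithm and its guarantee

For each guess in Section 2, compute $\mathcal F$. For each $F\in\mathcal F$, solve
$$\begin{array}{ll}
\text{Min} & w\cdot x\\
\text{subject to:} & x\in P,\\
& x_e=1\quad\text{for } e\in F,\\
& x_e=0\quad\text{for big } e\notin F,\\
& b-3\delta\mathbf 1\le a(x)\le(1+3\delta)\mathbf 1.
\end{array}$$
If the program is feasible, round its solution by Lemma 2.1. Return the lightest basis obtained.

Every basis obtained satisfies (2). For a guess satisfying (1), the basis given by Theorem 3.1 is feasible for one of these programs. That program has value at most $w(B^*)$, and rounding does not increase the weight. So the output is an $\epsilon$-solution.

The running time is $3k^kn^2\cdot h^{O(h\mu)}N^{O(1)}$. Since $h\le11k/\epsilon$ and $k/\epsilon\ge2$, this is the bound in Theorem 1.2.

## 4 Implementation

We now construct the lists of Lemma 3.2 and the plans of Lemma 3.3.

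### 4.1 Computing the lists by Lagrangean relaxation

Attach a multiplier $\theta$ to the number of elements taken from $C$. That is, define costs on $Z\cup C$ by
$$c_g=w_g\quad(g\in Z),\qquad c_g=w_g-\theta\quad(g\in C).$$
The *breakpoints* are the numbers $w_g-w_f$ with $g\in C$ and $f\in Z$. They are distinct by our tie-breaking. We consider only values of $\theta$ that are not breakpoints, so all costs are distinct.

For an independent set $X$, let $G(\theta,X)$ consist of those $g\in Z\cup C$ that are not spanned by $X$ together with the cheaper elements of $Z\cup C$. By the greedy algorithm, this is the minimum cost basis of the matroid $M_X$ obtained by contracting $X$ and restricting to $(Z\cup C)\setminus X$. We use two facts.

**(a)** $G(\theta,X)\subseteq G(\theta,\emptyset)$, and the difference has at most $|X|$ elements.

The inclusion follows from the definition. The bound holds because the two sets have cardinalities $\operatorname{rank}(X\cup Z\cup C)-|X|$ and $\operatorname{rank}(Z\cup C)$.

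**(b)** As $\theta$ increases, $C\cap G(\theta,X)$ never loses an element, and it gains at most one at each breakpoint.

Indeed, at the breakpoint $w_g-w_f$, the element $f$ stops being cheaper than $g$. For every other element of $C$, the set of cheaper elements is unchanged.

By (b), the sets $C\cap G(\theta,\emptyset)$ form a chain. Let $R$ be the largest of them with at most $D$ elements, or the empty set if there is none. It can be found with at most $n^2+1$ runs of the greedy algorithm.

### Proof of Lemma 3.2:

Given $B$ and $e$, let $X=(B\setminus Z)-e$ and $T=B\setminus X$. Then $|X|\le D-1$, and $T=(B\cap Z)+e$ is a basis of $M_X$. In particular, adding $X$ to any basis of $M_X$ gives a basis of $M$.

For very small $\theta$, the greedy algorithm scans $Z$ first. Since $T-e\subseteq Z$, it then takes at most one element of $C$. For very large $\theta$, it scans $C$ first. Since $e$ is not a loop of $M_X$, it takes at least one element of $C$. By (b), there is a value of $\theta$ at which $G=G(\theta,X)$ contains exactly one element $e'$ of $C$. Fix this value. By (a), the set $C\cap G(\theta,\emptyset)$ contains $e'$ and has at most $1+|X|\le D$ elements. Hence $e'\in R$.

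If $e'=e$, take $B'=B$. Otherwise we use the symmetric exchange property [4]: for bases $S,S'$ and $g\in S\setminus S'$, there is $g'\in S'\setminus S$ such that both $S-g+g'$ and $S'-g'+g$ are bases.

Apply it in $M_X$ to $e'\in G\setminus T$. We get $f\in T\setminus G$ such that $T_1=T-f+e'$ and $G-e'+f$ are bases. The minimality of $G$ gives $c_{e'}\le c_f$. If $f=e$, then $w_{e'}\le w_e$, and we take $B'=X\cup T_1$.

If $f\ne e$, then $f\in Z$ and $e\in T_1\setminus G$. A second exchange gives $f'\in G\setminus T_1$ such that $T_2=T_1-e+f'$ and $G-f'+e$ are bases. Again minimality gives $c_{f'}\le c_e$. Also $f'\in Z$, because the only element of $G\cap C$ already belongs to $T_1$. Adding the two inequalities cancels $\theta$ and gives
$$w_{e'}+w_{f'}\le w_e+w_f.$$
So $B'=X\cup T_2$ has the required properties. ∎

### 4.2 Constructing the plans

If $k\le1/\delta$, a fixed grid suffices. Partition $\mathbb Q_{\ge0}^k$ into half-open cubes of side $\delta/h$, and let the guide name the cube containing $v_t$. The total error is at most $\delta$. At most $(h/\delta+1)^k$ cubes meet $[0,1]^k$, so there are $h^{O(hk)}$ plans. This proves Lemma 3.3 when $\mu=k$.

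For the other case we give a strategy with $h^{O(k/\delta^2)}=h^{O(h/\delta)}$ plans. Let $U$ and $V$ be the sums of the vectors $u_t$ and $v_t$ over the rounds played so far. For each coordinate $i$ and sign $\sigma\in\{+1,-1\}$, define the *gap*
$$g_{i\sigma}=\delta(1+V_i)+\sigma(U_i-V_i).$$
All gaps start at $\delta$, and the guide will keep them positive. This implies $|U_i-V_i|<\delta(1+V_i)\le2\delta$, as required. It also implies that every gap is at most $4\delta$, since the two gaps of coordinate $i$ add up to $2\delta(1+V_i)$.

Let $\eta=\delta/50$. The guide keeps an *estimate* $\hat g_{i\sigma}$ of each gap, of the form $\delta(1+\eta)^j$ with $j\in\mathbb Z$. At the start of each round the estimates satisfy
$$|\ln(\hat g_{i\sigma}/g_{i\sigma})|\le2\eta. \tag{3}$$
Initially all estimates equal $\delta$. If (3) fails after a round, the estimate is *reset* to the largest number of the allowed form not exceeding the gap. Just after a reset, the left side of (3) is at most $\eta$.

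Given the current estimates, the *signature* of a vector $x\ge0$ consists of:

1. the set $J=\{i: x_i>\eta\min_\sigma\hat g_{i\sigma}\}$ of its *exposed* coordinates;
2. the integer $\lfloor\log_{1+\eta}x_i\rfloor$ for each $i\in J$;
3. the integer $\big\lfloor\eta^{-1}\sum_{i\notin J}x_i/\hat g_{i\sigma}\big\rfloor$ for each of the two signs $\sigma$.

The last two integers lie between $0$ and $k$. In round $t$, the guide names the set $\Gamma_t$ of all vectors that have the same signature as $v_t$.

Thus a coordinate is described individually only if it is large compared with one of its gaps. All other coordinates together are described by just two numbers.

### Proof of Lemma 3.3:

We analyze this strategy with the potential
$$\Psi=\sum_{i,\sigma}\ln(g_{i\sigma}/\delta).$$
It starts at $0$. As long as all gaps are positive, it is at most $2k\ln4\le3k$.

Consider a round that starts with positive gaps. Write $v,u$ for its two vectors and $J$ for their common set of exposed coordinates. The new gaps are
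$$g_{i\sigma}'=g_{i\sigma}+\delta v_i+\sigma(u_i-v_i).$$

*Exposed coordinates.* For $i\in J$, item 2 of the signature gives $|u_i-v_i|\le\eta v_i$. So both gaps of $i$ increase by at least $\delta v_i/2$. For the sign with the smaller estimate, (3) gives $v_i>\eta\hat g_{i\sigma}\ge\eta g_{i\sigma}/2$. Each exposed coordinate therefore raises $\Psi$ by at least
$$\ln(1+\delta\eta/4)\ge\delta\eta/8. \tag{4}$$

*Other coordinates.* Fix $\sigma$. For $i\notin J$, put
$$\alpha_i=v_i/g_{i\sigma},\qquad\beta_i=u_i/g_{i\sigma},\qquad\xi_i=\delta\alpha_i+\sigma(\beta_i-\alpha_i).$$
Then $g'_{i\sigma}=(1+\xi_i)g_{i\sigma}$. By (3) and the definition of $J$, both $\alpha_i$ and $\beta_i$ lie in $[0,2\eta]$. Hence $|\xi_i|\le4\eta$, and all gaps stay positive.

Let $\alpha=\sum_{i\notin J}\alpha_i$ and $\beta=\sum_{i\notin J}\beta_i$. By (3), replacing the gaps by their estimates changes these sums by at most $3\eta\alpha$ and $3\eta\beta$ respectively. After this replacement the two sums differ by less than $\eta$, by item 3 of the signature. Hence
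$$|\beta-\alpha|\le\eta+3\eta(\alpha+\beta).$$
As $\eta\le1/50$, this gives $\beta\le2\alpha+2\eta$. Consequently
$$|\beta-\alpha|\le9\eta\alpha+2\eta,\qquad\sum_{i\notin J}|\xi_i|\le2\alpha+\beta\le4\alpha+2\eta. \tag{5}$$
Using $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we obtain
$$\begin{aligned}
\sum_{i\notin J}\ln(1+\xi_i)
&\ge\delta\alpha-|\beta-\alpha|-4\eta\sum_{i\notin J}|\xi_i|\\
&\ge(\delta-25\eta)\alpha-3\eta
\;=\;\frac\delta2\,\alpha-3\eta.
\end{aligned} \tag{6}$$

*Summing over the rounds.* Let $J_t$ be the exposed set in round $t$, and let $A_t$ be the sum of the two values of $\alpha$ in that round, one for each sign. By (4) and (6), round $t$ changes $\Psi$ by at least
$$\frac\delta2A_t+\frac{\delta\eta}8|J_t|-6\eta.$$
There are at most $h$ rounds, and $6\eta h\le k$. It follows that $\Psi\ge-k$ at all times. Since also $\Psi\le3k$, we get
$$\sum_tA_t\le\frac{8k}\delta,\qquad\sum_t|J_t|\le\frac{32k}{\delta\eta}=O(k/\delta^2). \tag{7}$$

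*Counting the resets.* A gap can decrease only in a round where its coordinate is not exposed. We have $|\ln(1+\xi_i)|\le2|\xi_i|$. So by (5) and (7), the decreases of all the numbers $\ln g_{i\sigma}$ add up to at most
$$8\sum_tA_t+8\eta h=O(k/\delta).$$
Their increases exceed their decreases by the final value of $\Psi$, which is at most $3k$. Their total variation is therefore $O(k/\delta)$. Before an estimate is reset, the corresponding $\ln g_{i\sigma}$ must have moved by more than $\eta$ since its previous reset, or since the start. Hence there are $O(k/(\delta\eta))=O(k/\delta^2)$ resets in all.

*Counting the plans.* Each of the $2k$ terms of $\Psi$ is at most $\ln4$, and $\Psi\ge-k$. So every gap stays in $[\delta\exp(-4k),4\delta]$, and the exponent $j$ of every estimate has absolute value $O(h)$. An exposed entry of $v_t$ lies between $\eta\delta\exp(-4k-1)$ and $1$. The integers in item 2 thus have absolute value $O(h^2)$.

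The plan is determined by the following data:

- the number $p\le h$ of rounds, and two integers in $\{0,\dots,k\}$ for each round;
- for each reset, its round, coordinate, sign and new exponent;
- for each exposed coordinate of each round, that round, the coordinate and the integer in item 2.

The last two items together comprise $O(k/\delta^2)$ records, each with $h^{O(1)}$ possible values. All constants here are absolute. Let $\mathcal P$ consist of the plans described by all data within these bounds. There are $h^{O(k/\delta^2)}$ of them, and they can be listed within the same bound.

Finally, membership in $\Gamma_t$ amounts to $O(k)$ linear inequalities, strict or weak, whose rational coefficients have $h^{O(1)}$ bits. This proves Lemma 3.3, and with it Theorem 1.2. ∎

## 5 Lower bounds

To prove Theorem 1.3, we use the budgets to force a subgraph to be regular. We then choose the matroid so that only one regular subgraph is a basis.

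### Proof of Theorem 1.3:

Let $d=\lceil1/\epsilon\rceil-1$, so that $1/(2\epsilon)\le d<1/\epsilon$. Let $s=\lfloor k/(2d)\rfloor$ and $q=ds$. Since $k\ge4/\epsilon$, we have $s\ge2$ and $s\ge k/(4d)\ge\epsilon k/4$.

The ground set is the edge set of the complete bipartite graph $K_{q,q}$. It has $q^2\le k^2/4$ elements, all of weight $0$. Each vertex has a budget saying that at most $d$ chosen edges meet it. These are $2q\le k$ budgets, and any remaining ones are given zero lengths.

Let $\mathcal R$ be the family of $d$-regular spanning subgraphs. Each has $r=qd$ edges. To count them, split each side into $d$ groups of $s$ vertices, and choose a perfect matching between every left group and every right group. This shows that
$$|\mathcal R|\ge(s!)^{d^2}\ge s^{sd^2/2}\ge(\epsilon k/4)^{k/(16\epsilon)}.$$

For any $\mathcal H\subseteq\mathcal R$, the sets of at most $r$ edges that are not in $\mathcal H$ are the independent sets of a matroid. Only the augmentation of a set $I$ of size $r-1$ from an independent set $I'$ of size $r$ needs checking. If $I\subset I'$, it is immediate. Otherwise $I'\setminus I$ contains two distinct edges $e$ and $f$. The sets $I+e$ and $I+f$ have different degree vectors, so at most one of them is in $\mathcal H$.

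Let $M_0$ be the matroid for $\mathcal H=\mathcal R$. For $R\in\mathcal R$, let $M_R$ be the matroid for $\mathcal H=\mathcal R\setminus\{R\}$. Then $R$ is a feasible basis of $M_R$. An $\epsilon$-solution has $qd$ edges and all degrees at most $(1+\epsilon)d<d+1$, so it is $d$-regular. Hence $R$ is the only $\epsilon$-solution for $M_R$.

Suppose that an algorithm makes at most $Q$ queries on each $M_R$. Fix its random bits and run it on $M_0$, stopping it if it attempts more than $Q$ queries. The oracles of $M_0$ and $M_R$ differ only on the set $R$. So the algorithm can succeed on $M_R$ only if $R$ is queried or output in this run, which happens for at most $Q+1$ choices of $R$. Averaging over the random bits and over a uniformly chosen $R$ gives $(Q+1)/|\mathcal R|\ge1/2$. ∎

These instances can be padded with loops and with further zero-length budgets. For fixed $\epsilon$, it follows that $\omega(\log n/\log\log n)$ budgets require superpolynomially many queries. Thus Theorem 1.2 reaches the largest order of $k$ for which a polynomial-time scheme can exist for oracle matroids.

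For graphs, a standard reduction shows that the exponent $k\log k$ can be improved by at most a logarithmic factor, under the Exponential Time Hypothesis. That hypothesis implies that 3-SAT with $k$ clauses cannot be solved in time $2^{o(k)}$ [15].

**Proposition 5.1** Under the Exponential Time Hypothesis, no deterministic algorithm finds a $\frac13$-solution for every feasible spanning tree instance with $k$ budgets in time $2^{o(k)}N^{O(1)}$.

### Proof of Proposition 5.1:

Take a formula with $k$ clauses of three distinct literals each. Form a path with one pair of parallel edges for each variable, so that spanning trees correspond to truth assignments. For each clause, give length $1$ to the three edges that falsify its literals, give length $0$ to all other edges, and set the budget to $2$. All weights are $0$.

The feasible trees are exactly the satisfying assignments. Since $\frac43\cdot2<3$, every $\frac13$-solution is feasible. Running the algorithm for its stated time and checking its output therefore decides satisfiability. ∎
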